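# The committee machine: a second threshold inside the hard phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide committee machine with $K$ hidden units in dimension $n$ has a hard phase. With $m=\tilde\alpha nK$ samples and $\tilde\alpha>\tilde\alpha_{\rm spec}\simeq7.7$, its hidden units are statistically visible, yet message passing stays on a plateau. We ask how much can be saved in this phase over a search through all $nK$ weights, and find that the answer changes at an explicit threshold $\tilde\alpha_{\rm nuc}\simeq8.6$. Below it, no polynomial of degree $cnK$, a constant fraction of the number of samples, strongly separates the committee machine from a noisy perceptron. Above it, an algorithm running in time $e^{Cn}$ generalizes strictly better than the plateau, while degree $cn$ still fails. The constants do not depend on $K$. The lower bound reduces low-degree tests on the whole committee to unrestricted tests on small sub-committees, for which a replica formula is a theorem.

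## 1 Introduction

The committee machine is a basic example of a neural network that is easier to learn statistically than computationally. Aubin, Maillard, Barbier, Krzakala, Macris and Zdeborová [1], building on Schwarze [2], analysed it in the teacher-student setting. At large width, the Bayes-optimal student specializes to the teacher's hidden units once it has a constant number of samples per weight. Approximate message passing (AMP) does not specialize at any such constant. It learns only the average of the hidden units, and its generalization error stays near $0.28$.

This suggests that polynomial time is insufficient, but it does not say what is sufficient. Searching for one hidden unit takes time exponential in $n$, whereas searching for all of them together takes time exponential in $nK$. We show that the hard phase splits into two regions corresponding to these two costs, and we locate the boundary exactly.

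## 2 Summary of contributions and related works

For all sufficiently large odd $K$, and $n\to\infty$, we prove the following.

| Samples per weight | Lower bound | Positive result |
|---|---|---|
| $\tilde\alpha_{\rm spec}<\tilde\alpha<\tilde\alpha_{\rm nuc}$ | degree $cnK$ fails | an unrestricted test succeeds |
| $\tilde\alpha>\tilde\alpha_{\rm nuc}$ | degree $cn$ fails | time $e^{Cn}$ beats the plateau |

The closest earlier works [1, 5, 6] study AMP, which is optimal among first-order methods [4]. In particular, [6] explains the gap by viewing the unlearned units as noise. The low-degree bounds of [7, 8] for multi-index models concern how the sample complexity scales with $n$. For the spiked Wigner model, [9] proves that degree $o(n)$ cannot beat AMP. Experiments in [10] indicate specialization times exponential in the dimension. To our knowledge, neither a lower bound at degree proportional to $nK$ nor a transition between two exponential costs was known for this model.

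We use the low-degree framework [11] with conditioning on a likely event, as in [12, 13]. The new ingredient is a way to condition on the true likelihood ratios of many sub-models at once, which is what makes the threshold sharp. The formula for $\tilde\alpha_{\rm nuc}$ is analogous to the large-alphabet decoding threshold of sparse superposition codes [14]. Appendix C follows the Hamilton–Jacobi approach to inference [15].

The only replica formula we quote is the single-index theorem of [3]. We avoid the matrix formula of [1], whose proof uses an unproven assumption and the convexity of the channel free entropy in the overlap matrix. That convexity can fail: for the two-unit parity machine, the overlaps ${\rm diag}(q,0)$ and ${\rm diag}(0,q)$ carry no information about the label, while their midpoint does.

## 3 Main technical results

### 3.1 The model and its plateau

Let $K$ be odd and let $W\in\mathbb R^{n\times K}$ be a uniformly random matrix with orthonormal columns. We observe $m=\lfloor\tilde\alpha nK\rfloor$ independent samples
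$$x\sim\mathcal N(0,I_n),\qquad z=W^\top x,\qquad y=f(z)={\rm sign}\Big(\sum_{l=1}^K{\rm sign}\,z_l\Big).$$
"With high probability" (w.h.p.) refers to $n\to\infty$ at fixed $K$.

Put $v=W\mathbf 1/\sqrt K$ and $u=v^\top x$. Let $P$ be the law of $(v,X,y)$. Let $Q$ be the law obtained by redrawing each label from $P(\,\cdot\,|u_\mu)$. Thus $Q$ is a noisy perceptron with known direction $v$.

The generalization error of a predictor $\hat y$ is $\frac12\mathbb E(y-\hat y(x))^2$. Under $Q$ its minimum is $\frac12\mathbb E\,{\rm Var}(y|u)$. By Lemma A.1, this tends as $K\to\infty$ to
$$\epsilon_{\rm plateau}=\tfrac1\pi\arccos\tfrac2\pi\simeq0.28 .$$
A learner that beats the plateau therefore distinguishes $P$ from $Q$ on a small held-out sample.

A statistic $F(v,X,y)$ has *degree at most $D$* if it is a polynomial of total degree at most $D$ in the components of the inputs orthogonal to $v$. Its coefficients may depend arbitrarily on $v$ and $(u_\mu,y_\mu)_{\mu\le m}$.

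### 3.2 Two thresholds

Let $G$ be a standard Gaussian, with density $\phi$ and distribution function $\Phi$. Set $\gamma_0=2/\pi$, $c_\gamma=\sqrt{\gamma/(1-\gamma)}$, and
$$g(q)=\tfrac2\pi(\arcsin q-q),\qquad\Lambda(q)=-\tfrac12\big(q+\ln(1-q)\big),\qquad J(\gamma)=2\,\mathbb E\big[\Phi(c_\gamma G)\ln\Phi(c_\gamma G)\big].$$
Itô's formula for the martingale $\Phi(B_\gamma/\sqrt{1-\gamma})$, with $B$ a Brownian motion, gives
$$J'(\gamma)=\frac1{2(1-\gamma)}\,\mathbb E\frac{\phi(c_\gamma G)^2}{\Phi(c_\gamma G)\Phi(-c_\gamma G)}=\frac1{\sqrt{2\pi(1-\gamma)}}\,\mathbb E\frac{\phi(\sqrt\gamma G)}{\Phi(\sqrt\gamma G)}.\tag{1}$$
Since $\phi/\Phi$ is convex [17], $J$ is strictly convex. Hence
$$\tilde\alpha_{\rm spec}\equiv\min_{0<q<1}\frac{\Lambda(q)}{J(\gamma_0+g(q))-J(\gamma_0)}\quad<\quad\tilde\alpha_{\rm nuc}\equiv\min_{0<q<1}\frac{\Lambda(q)}{J'(\gamma_0)\,g(q)}.$$
The first constant is the specialization threshold of [1, 2], reported in [1] as $7.65$. For the second, $J'(\gamma_0)\simeq0.573$ and $\min\Lambda/g\simeq4.95$. No numerical value enters the proofs.

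### 3.3 The cost of leaving the plateau

In the three theorems, $c,C,K_0>0$ depend only on $\tilde\alpha$, and $K\ge K_0$.

**Theorem 3.1 (Lower bound).** *Let $D=cnK$ if $\tilde\alpha<\tilde\alpha_{\rm nuc}$, and $D=cn$ otherwise. For every $\beta>0$ there are a constant $C_{K,\beta}$ and events $\mathcal E_n$, depending on the teacher, the data and auxiliary randomness, such that for all large $n$ we have $P(\mathcal E_n)\ge1-\beta$ and*
$$\big|\mathbb E_P[F\,1_{\mathcal E_n}]\big|\le C_{K,\beta}\,\|F\|_{L^2(Q)}\qquad\text{for all }F\text{ of degree at most }D.$$

In particular, no such $F$ *strongly separates* the two laws, meaning $\mathbb E_PF=1$, $\mathbb E_QF=0$ and both variances tend to zero. Indeed, the left side would then be at least $1-\beta-o(1)$, and the right side would vanish.

**Theorem 3.2 (Algorithm).** *If $\tilde\alpha>\tilde\alpha_{\rm nuc}$, a randomized algorithm given only $(X,y)$ runs in time $e^{Cn}$ for large $n$, and w.h.p. outputs a predictor with generalization error at most $\epsilon_{\rm plateau}-c$.*

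Time counts real arithmetic operations, random draws, and evaluations of fixed functions that depend on $K$ but not on $n$.

**Theorem 3.3 (The obstruction is computational).** *If $\tilde\alpha>\tilde\alpha_{\rm spec}$, some test distinguishes $P$ from $Q$ with vanishing error probabilities.*

**Remark 3.4 (Gaussian weights).** For i.i.d. Gaussian weights, define $v$ through the orthonormal polar factor of the weight matrix. Theorems 3.2 and 3.3 are then unchanged, and Theorem 3.1 holds with $e^{n^{3/4}}$ in place of $C_{K,\beta}$. See Appendix E.

## 4 From one hidden neuron to many, and the nucleation transition

The following picture is heuristic and is not used in the proofs. Suppose a fraction $s$ of the units has specialized with overlap $q$. Relative to the plateau, the free entropy per weight is
$$\tilde\alpha\big[J(\gamma_0+sg(q))-J(\gamma_0)\big]-s\Lambda(q).$$
This is convex in $s$, because each learned unit removes noise for the others. The symmetric ansatz of [1] takes $s=1$, where the expression can be positive once $\tilde\alpha>\tilde\alpha_{\rm spec}$. Its slope at $s=0$ can be positive only once $\tilde\alpha>\tilde\alpha_{\rm nuc}$.

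Above $\tilde\alpha_{\rm nuc}$, a single unit is therefore visible on its own. Between the thresholds, nothing is gained until a nucleus of order $K$ units has been found together.

## 5 Structure of the proof of Theorem 3.1

A polynomial of degree $cnK$ can have degree comparable to $n$ along only a few hidden units. We show that a few units are statistically invisible (Section 5.2) and that the others contribute a bounded factor (Section 5.3). Section 5.4 combines these facts. Throughout, we condition on $v$.

### 5.1 Hermite expansions

For a function $\psi$ of a standard Gaussian vector, let $\psi_p$ be its symmetric Hermite tensors, normalized so that $\|\psi\|^2=\sum_p\|\psi_p\|^2$. For a real or complex contraction $R$, let $\Gamma(R)$ act on $\psi_p$ by $R^{\otimes p}$. On functions of $m$ samples, $R$ acts on each sample.

The map $\Gamma$ preserves products, adjoints and the order of positive matrices. For real $R$ we have $\langle\psi,\Gamma(R)\psi\rangle=\mathbb E\,\psi(t)\psi(t')$, where $t,t'$ have cross-covariance $R$ [18, Ch. 4]. Polar decomposition and Cauchy–Schwarz give
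$$\langle\psi,\Gamma(R)\psi\rangle\le\tfrac12\langle\psi,\Gamma(|R|)\psi\rangle+\tfrac12\langle\psi,\Gamma(|R^\top|)\psi\rangle.\tag{2}$$

If $U,U'$ are independent uniform isometries $\mathbb R^d\to\mathbb R^N$, their overlap $R=U^\top U'$ has density proportional to $\det(I-R^\top R)^{(N-2d-1)/2}$ [19, Ch. 7]. For fixed $d$, Laplace's method yields
$$\mathbb E\,e^{N\mathcal H(R)/4}=O(1),\qquad\text{where }\mathcal H(R)\equiv-\ln\det(I-R^\top R)\ge\|R\|_F^2.\tag{3}$$

For $B\subset[K]$, let $\mathcal V_B$ be the space of zero-sum vectors vanishing on $B$. Put $\mathcal V=\mathcal V_\emptyset$, $\mathcal U_B=\mathcal V\ominus\mathcal V_B$ and $\xi_B=(u,z_B)$. Then $\xi_B$ is equivalent to $(u,z_{\mathcal U_B})$ and is independent of $z_{\mathcal V_B}$. Given $W$, the likelihood ratio of one sample factorizes as $\lambda_\emptyset=\ell_B\lambda_B$, where
$$\ell_B=\frac{P(y|\xi_B)}{P(y|u)},\qquad\lambda_B=\frac{1+yf(z)}{2P(y|\xi_B)}.$$
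We regard $\lambda_B$ as a function on $\mathcal V_B$ with $(y,\xi_B)$ fixed. For $0\preceq S\preceq I$ on $\mathcal V_B$, extended by zero to $\mathbb R^K$, define
$$\|\psi\|_S^2=\langle\psi_2,S^{\otimes2}\psi_2\rangle+\sum_{p\ge3}\big\langle\psi_p,(S^{3/2}\otimes S^{3/2}\otimes I^{\otimes(p-2)})\psi_p\big\rangle.$$
Write $\chi_B(S)=\|\lambda_B\|_S^2$ and $\bar\chi_B(S)=\mathbb E\chi_B(S)$.

**Lemma 5.1.** *Let $|B|\le K/4$.*

*(a) We have $\langle\lambda_B,\Gamma(S)\lambda_B\rangle\le1+\chi_B(S)$ and $K\bar\chi_B(S)\le2\,{\rm Tr}\,S^2$.*

*(b) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $K$ and all such $B,S$,*
$$K\bar\chi_B(S)\le\sum_l(S^2)_{ll}\,(\varepsilon+C_\varepsilon S_{ll}).$$

Thus an overlap carries little signal unless it is aligned with individual units. The proof is in Appendix A.

### 5.2 Small sub-committees are invisible

The *sub-committee model* $P_B$ in dimension $N$ draws a uniform isometry $A:\mathcal U_B\to\mathbb R^N$. Its samples have density $\ell_B(A^\top x,u,y)$ relative to the law in which $x$ is Gaussian and independent of $(u,y)$. In this model the units outside $B$ are fresh noise. Its likelihood ratio is
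$$\bar L_B=\mathbb E_A\prod_\mu\ell_B(A^\top x_\mu,u_\mu,y_\mu).$$

**Proposition 5.2.** *For $a<\tilde\alpha_{\rm nuc}$ there is $\delta\in(0,1/4)$ such that the following holds for all large $K$. If $|B|\le\delta K$ and $m/N\to\alpha<aK$, then $\bar L_B$ is bounded in probability under $P_B$.*

The proof is in Appendix B.

### 5.3 Cutting off the degree

Partition $[K]$ into blocks $I_j$ with sizes in $[k,2k)$. Let $\mathcal W_j$ be the space of zero-sum vectors supported on $I_j$. These spaces are mutually orthogonal.

On functions of $Z\in\mathcal V^m$, let $N_j$ be the total Hermite degree in the variables $Z_{\mathcal W_j}$. Define commuting self-adjoint operators
$$\Pi_j=\vartheta(N_j),\qquad\vartheta(i)=\min\{1,(2-i/M)_+\},\qquad M=\lceil\eta n\rceil.$$
When $B$ is a union of blocks, let $\Pi^B$ be the product of $\Pi_j$ over the blocks outside $B$. It acts only on $Z_{\mathcal V_B}$.

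Call $(y_\mu,\xi_{B,\mu})_{\mu\le m}$ *typical for $B$* if
$$\sum_\mu\chi_{B,\mu}(S)\le\tilde\alpha n\sum_l(S^2)_{ll}(2\varepsilon+C_\varepsilon S_{ll})\qquad\text{for all }0\preceq S\preceq I.\tag{4}$$
This holds w.h.p. under $P$. Indeed, $\chi_B(S)$ is linear in $S^{\otimes2}$ and $(S^{3/2})^{\otimes2}$, with finitely many integrable coefficients. The law of large numbers gives $\sum_\mu\chi_{B,\mu}(S)=m\bar\chi_B(S)+o(m){\rm Tr}\,S^2$ uniformly in $S$, and Lemma 5.1(b) applies.

**Proposition 5.3.** *Given $\tilde\alpha,\tau>0$, one can choose $\varepsilon,k,\eta$, independently of $K$, with the following property. Let $B$ be a union of blocks, assume (4), and let $h$ be any function on $\mathcal V_B^m$ with $0\le h\le\prod_\mu\lambda_{B,\mu}$. Let $N\ge\tau n-K$, let $X'\in\mathbb R^{m\times N}$ be standard Gaussian, and let $U:\mathcal V_B\to\mathbb R^N$ be a uniform isometry. Then, for large $n$,*
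$$\big\|\mathbb E_U(\Pi^Bh)(X'U)\big\|_{L^2(X')}\le C_K.$$

*Proof.* By (2), the squared norm is at most $\mathbb E\|\Gamma(S^{1/2})\Pi^Bh\|^2$, where $S=|U^\top U'|$. By (3), it suffices to prove, for every $0\preceq S\prec I$,
$$\|\Gamma(S^{1/2})\Pi^Bh\|^2\le9^Ke^{\tau n\mathcal H(S)/5}.\tag{5}$$

*Heavy blocks.* Fix a small $\kappa>0$ and take $k=\lceil\kappa^{-2}\rceil$. Split $T=S(I-S)^{-1}$ spectrally as $T_0+T_1+T_2$, with eigenvalues in $[0,\kappa]$, $(\kappa,1/\kappa]$ and $(1/\kappa,\infty)$ respectively. Call block $j$ *heavy* if the compression of $T_1$ to $\mathcal W_j$ has trace above $\kappa$. Comparing eigenvalues gives
$$\#\{\text{heavy blocks}\}\le\frac{{\rm Tr}\,T_1}\kappa\le\frac{4\mathcal H(S)}{\kappa^2},\qquad{\rm rank}\,T_2\le\frac{\mathcal H(S)}{\ln(1/(2\kappa))}.\tag{6}$$

*An integral for the cut-off.* We represent $\vartheta(i)=\int\zeta^i\nu(d\zeta)$, for $i\ge0$, in two ways.

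- On the unit circle, the de la Vallée Poussin kernel has total variation at most $3$.
- On the circle of radius $\kappa$, Fourier inversion gives total variation at most $\sum_{i<2M}\kappa^{-i}\le\kappa^{-2M}$.

Use the second representation for heavy blocks and the first for the others. Let $\Omega$ multiply each $\mathcal W_j$ by $\zeta_j$ and fix their orthogonal complement in $\mathcal V_B$. Then
$$\|\Gamma(S^{1/2})\Pi^Bh\|^2\le9^K\kappa^{-4M\#\{\text{heavy blocks}\}}\sup_\zeta\,\langle h,\Gamma(\Omega^*S\Omega)h\rangle.\tag{7}$$

*Return to real matrices.* Put $\varphi(t)=t/(1+t)$, $T_i'=2\,{\rm Re}(\Omega^*T_i\Omega)$, $T'=\sum_iT_i'$ and $S'=\varphi(T')$. Since $\Omega\Omega^*\preceq I$ and $\varphi$ is operator monotone,
$$\Omega^*S\Omega\preceq\Omega^*T^{1/2}(I+T^{1/2}\Omega\Omega^*T^{1/2})^{-1}T^{1/2}\Omega=\varphi(\Omega^*T\Omega)\preceq S'.$$
As $S'$ is real, $\Gamma(S')$ preserves pointwise positivity. We may therefore replace $h$ by its upper bound:
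$$\langle h,\Gamma(\Omega^*S\Omega)h\rangle\le\langle h,\Gamma(S')h\rangle\le\prod_\mu\big(1+\chi_{B,\mu}(S')\big).\tag{8}$$

*Estimates on $S'$.* By Weyl's inequality, the $(2i-1)$-th largest eigenvalue of $T'$ is at most twice the $i$-th largest eigenvalue of $T$. Since $\varphi(2t)\le2\varphi(t)$, we get ${\rm Tr}\,S'^2\le8\,{\rm Tr}\,S^2$.

For $l$ in a block $I_j$ outside $B$, the projection of $e_l$ on $\mathcal V_B$ is $a_l+b_l$, where $a_l\in\mathcal W_j$, $|a_l|\le1$, $\Omega b_l=b_l$ and $|b_l|^2\le1/k$. Whether or not $j$ is heavy,
$$(T_0')_{ll}\le2\kappa,\qquad(T_1')_{ll}\le4|\zeta_j|^2a_l^\top T_1a_l+4b_l^\top T_1b_l\le8\kappa.$$
Hence $S'_{ll}\le10\kappa+\Delta_{ll}$, where $\Delta=S'-\varphi(T_0'+T_1')$ satisfies $0\preceq\Delta\preceq I$ and ${\rm rank}\,\Delta\le2\,{\rm rank}\,T_2$.

By (4) and (6)–(8), the left side of (5) is now at most $9^Ke^{\theta n\mathcal H(S)}$, with
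$$\theta=\frac{16M\ln(1/\kappa)}{n\kappa^2}+\tilde\alpha\Big[16\varepsilon+80\kappa C_\varepsilon+\frac{2C_\varepsilon}{\ln(1/(2\kappa))}\Big].$$
Choosing first $\varepsilon$, then $\kappa$, then $\eta$ small makes $\theta\le\tau/5$. ∎

### 5.4 Conditioning on all small sub-committees at once

*Proof of Theorem 3.1.* Suppose $\tilde\alpha<\tilde\alpha_{\rm nuc}$. Choose $\tau$ and $a$ with $\tilde\alpha/(1-\tau)<a<\tilde\alpha_{\rm nuc}$. Take $\delta$ from Proposition 5.2 and $\varepsilon,k,\eta$ from Proposition 5.3. Set $c=\delta\eta/(2k)$.

*The event.* Draw a uniform subspace $E_0$ of dimension $\lfloor(1-\tau)n\rfloor$ orthogonal to all the teacher's weights. Put $E_B=E_0\oplus W\mathcal U_B$. Given $E_B$, the restrictions of $W$ to $\mathcal U_B$ and $\mathcal V_B$ are independent uniform isometries into $E_B$ and $v^\perp\ominus E_B$ respectively.

Under $P$, the inputs projected on $E_B$, together with $(u,y)$, have law $P_B$. Evaluate $\bar L_B$ on these data. Let $\mathcal E_n$ be the event that, for every $|B|\le\delta K$, condition (4) holds and $\bar L_B\le C_1$. There are finitely many sets $B$, so $P(\mathcal E_n)\ge1-\beta$ for a suitable $C_1=C_1(K,\beta)$.

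Let $Z=(z_{\mu,\mathcal V})_{\mu\le m}$. By rotation invariance, every $\bar L_B$ is a function of $(Z,u,y)$ and of the inputs projected on the *common* space $E_0$. The same is then true of
$$\tilde L=1_{\mathcal E_n}\prod_\mu\lambda_{\emptyset,\mu},$$
and $\mathbb E_P[F1_{\mathcal E_n}]=\mathbb E_{W,E_0}\mathbb E_Q[F\tilde L]$.

*Inclusion–exclusion.* Expand the identity over sets $\mathcal J$ of blocks:
$${\rm Id}=\sum_{\mathcal J}\prod_{j\in\mathcal J}(1-\Pi_j)\prod_{j\notin\mathcal J}\Pi_j.$$
The factor $1-\Pi_j$ annihilates degrees up to $M$ in block $j$. So the term indexed by a nonempty $\mathcal J$ annihilates $F$ when $|\mathcal J|M\ge D$. Expanding the remaining terms writes $\mathbb E_P[F1_{\mathcal E_n}]$ as a signed sum of at most $3^K$ expressions
$$\mathbb E_{W,E_0}\mathbb E_Q[F\,\Pi^B\tilde L],\qquad|B|\le2kD/M\le\delta K.\tag{9}$$

*One term.* Fix $E_0$, $W|_{\mathcal U_B}$, $(u,y)$ and the inputs projected on $E_B$. Let $X'$ be the remaining input coordinates and let $U=W|_{\mathcal V_B}$. Then
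$$\tilde L=1\{\bar L_B\le C_1\}\,\Big(\prod_\mu\ell_{B,\mu}\Big)\,h(X'U).$$
Here $0\le h\le\prod_\mu\lambda_{B,\mu}$, and $h=0$ unless (4) holds. Crucially, the function $h$ does not depend on $U$, by the observation about $E_0$ above.

Proposition 5.3 and Cauchy–Schwarz in $X'$ bound (9) in absolute value by
$$C_K\,\mathbb E\Big[1\{\bar L_B\le C_1\}\prod_\mu\ell_{B,\mu}\,\|F\|_{L^2(X')}\Big].$$
Given $E_B$, only the product depends on $W|_{\mathcal U_B}$, and its average is $\bar L_B$. The bound is therefore at most $C_KC_1\|F\|_{L^2(Q)}$.

For arbitrary $\tilde\alpha$, take $\tau=1/2$, $\delta=0$ and $D=\eta n$. Only $B=\emptyset$ occurs, and $\bar L_\emptyset=1$, so Proposition 5.2 is not needed. ∎

## 6 Discussion

If degree $D$ is read as running time exponential in $D$, then leaving the plateau costs $e^{\Theta(n)}$ above $\tilde\alpha_{\rm nuc}$ and $e^{\Omega(nK)}$ below it. This reading is the low-degree heuristic [11], which has counterexamples in general [16]. Since $n\to\infty$ first, it also requires reading the heuristic without its usual logarithmic slack. The three theorems themselves are unconditional.

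Several questions remain open. Above $\tilde\alpha_{\rm nuc}$ we give an algorithm, but not a separating polynomial of degree $O(n)$. The algorithm improves on the plateau by a constant, and we do not show that it reaches the Bayes-optimal error. It would also be valuable to let $K$ grow with $n$.

# Supplementary material

## A The large $K$ limit

Let $\sigma(t)={\rm sign}\,t-\sqrt{\gamma_0}\,t$. Then $\mathbb E\,\sigma(a)\sigma(b)=g(q)$ for standard Gaussians with correlation $q$.

We use the following stability fact. Let $(a_l),(b_l)$ be jointly Gaussian with unit variances, and suppose all covariances within and between the two families are $\delta_{ll'}+O(1/K)$. If $s\in L^2$ has no Hermite component of degree below three, then expanding the square gives
$$K^{-1/2}\sum_l\big(s(a_l)-s(b_l)\big)\to0\quad\text{in }L^2.\tag{10}$$

**Lemma A.1.** *Let $V_l=\sqrt{q_l}\,z_l+\sqrt{1-q_l}\,G_l$, with independent Gaussian noises. Suppose that $\bar q=K^{-1}\sum_lq_l$ stays away from $1$ and that $\gamma_0+K^{-1}\sum_lg(q_l)\to\gamma$. Then $P(y=1|u,V)$ converges in law to $\Phi(c_\gamma G)$. In particular,*
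$$H(y|u,V)\to-J(\gamma),\qquad\mathbb E\big[\mathbb E[f|u,V]^2\big]\to\tfrac2\pi\arcsin\gamma.$$

*Proof.* Draw $p$ independent copies $\tilde z^i$ of $z$ given $V$, with normalized sums $\tilde u^i$. The vectors
$$z_l^i=\tilde z_l^i+\frac{1-q_l}{1-\bar q}\,\frac{u-\tilde u^i}{\sqrt K}$$
are independent copies given $(u,V)$. By (10),
$$K^{-1/2}\sum_l{\rm sign}\,z_l^i=K^{-1/2}\sum_l\big(\sqrt{\gamma_0}\,z_l+\sigma(\tilde z_l^i)\big)+o_{L^2}(1).$$
The summands on the right are independent across $l$. So the $p$ sums converge jointly to standard Gaussians with pairwise correlation $\gamma$. The probability that all are positive, which is the $p$-th moment of $P(y=1|u,V)$, tends to $\mathbb E\,\Phi(c_\gamma G)^p$. ∎

Limits involving $B$ below are uniform in $B$, as one sees by passing to subsequences along which $|B|/K$ converges.

*Proof of Lemma 5.1.* Permutations of $B^c$ act irreducibly on $\mathcal V_B$, which has dimension $d\ge K/2$. If $\psi$ is invariant, then $\psi_1=0$. By Schur's lemma, the partial trace of $\psi_p\psi_p^\top$ onto one factor is $\|\psi_p\|^2I/d$. The arithmetic–geometric mean inequality, in an eigenbasis of $S$, therefore gives
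$$\sum_{p\ge1}\langle\psi_p,S^{\otimes p}\psi_p\rangle\le\|\psi\|_S^2\le\frac2K\,{\rm Var}(\psi)\,{\rm Tr}\,S^2.\tag{11}$$
Summing over the two labels gives $\bar\chi_B(S)=\mathbb E[\|f\|_S^2/{\rm Var}(f|\xi_B)]$. This proves (a).

By Lemma A.1, ${\rm Var}(f|\xi_B)$ is bounded away from zero in probability. By (11), the event on which it is small contributes an arbitrarily small multiple of ${\rm Tr}\,S^2/K$. It thus suffices to prove (b) with $\mathbb E\|f\|_S^2$ in place of $\bar\chi_B(S)$.

For the term $p=2$, apply Lemma A.1 with $q_l=1$ on $B$ and $q_l=q$ elsewhere. It gives $\limsup_K\sum_{p\ge1}q^p\,\mathbb E\|f_p\|^2=O(q^3)$ as $q\to0$. Hence $\mathbb E\|f_2\|^2\to0$, and (11) controls this term.

For $p\ge3$, the central limit theorem lets us approximate $f$ in $L^2$, uniformly for large $K$, by
$$f^0=\rho\Big(K^{-1/2}\sum_ls(z_l)\Big),$$
where $\rho$ and $s$ are steep hyperbolic tangents. The difference $f-f^0$ is controlled by (11). With $A=S^{3/2}$, the contribution of $f^0$ is at most $\mathbb E\|A^{1/2}\nabla^2f^0A^{1/2}\|_F^2$. Now
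$$\nabla^2f^0=\frac{\rho'}{\sqrt K}\,{\rm diag}(s''(z_l))+\frac{\rho''}K\,s'(z)s'(z)^\top.$$
The variables $s''(z_l)$ are independent, bounded and centered. Since $A\mathbf 1=0$, we may also center $s'(z)$. The contribution is therefore at most a constant times
$$\frac1K\sum_lA_{ll}^2+\frac{({\rm Tr}\,A)^2}{K^2}\le\frac2K\sum_lA_{ll}^2\le\frac2K\sum_lS_{ll}(S^2)_{ll}.\qquad∎$$

For $l\notin B$, let $b$ be the normalized projection of $e_l$ on $\mathcal V_B$. The information carried by one unit is
$$\Psi_B(q)=I\big(y;\sqrt q\,b^\top z+\sqrt{1-q}\,G\,\big|\,\xi_B\big).$$

**Lemma A.2.** *If $a<\tilde\alpha_{\rm nuc}$, there is $\delta>0$ such that $aK\Psi_B\le\Lambda$ on $[0,1]$, for all large $K$ and all $|B|\le\delta K$.*

*Proof.* Relative entropy is at most the $\chi^2$ divergence, so $\Psi_B(q)\le\bar\chi_B(qbb^\top)$. Lemma 5.1 gives $K\Psi_B(q)\le\min\{2,\ q^2(\varepsilon+C_\varepsilon q)\}$. Since $\Lambda(q)\ge q^2/4$ and $\Lambda(1)=\infty$, the claim holds outside a fixed compact subinterval of $(0,1)$.

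On that subinterval, observe $j=\lfloor\delta K\rfloor$ units outside $B$ through $V_i=\sqrt q\,z_i+\sqrt{1-q}\,G_i$. Given $\xi_B$, each $V_i$ carries information $\Psi_B(q_K)$ about $y$, with $q_K\to q$. Their conditional covariance is $I-q\mathbf 1\mathbf 1^\top/(K-|B|)$. Hence the sum of their conditional entropies exceeds their joint conditional entropy by at most $\Lambda(2\delta)$. Subadditivity of entropy given $(y,\xi_B)$ yields
$$j\,\Psi_B(q_K)\le I(y;V_1,\dots,V_j|\xi_B)+\Lambda(2\delta).$$
By Lemma A.1 and the convexity of $J$,
$$\limsup_KK\Psi_B(q_K)\le J'(\gamma_0+2\delta)\,g(q)+\Lambda(2\delta)/\delta.$$
For small $\delta$, the right side is strictly below $\Lambda(q)/a$ on the subinterval. The estimate is uniform there because $\Psi_B$ is increasing and the right side is continuous. ∎

## B Proof of Proposition 5.2

We use the following special case of [3, Theorem 1].

> Let $w\sim\mathcal N(0,I_N/N)$, $x_\mu\sim\mathcal N(0,I_N)$ and $m/N\to\alpha$. Let $Y_\mu=\varphi(w^\top x_\mu,A_\mu)$ take finitely many values, where the $A_\mu$ are i.i.d. random vectors and each $\varphi(\cdot,A)$ is almost everywhere continuous. Write $Y=\varphi(t,A)$ with $t\sim\mathcal N(0,1)$. Then
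> $$\frac{mH(Y)-H(Y_1,\dots,Y_m|X)}N\to\sup_q\Big[\alpha I\big(Y;\sqrt q\,t+\sqrt{1-q}\,G\big)-\Lambda(q)\Big].$$

*Step 1: one unit has negligible free entropy.* Fix $l\in B$, put $B'=B\setminus\{l\}$, and reveal $A$ on $\mathcal U_{B'}$. What remains is a single-index model with label $(y,\xi)$, where $\xi=\xi_{B'}$. Its direction is $w=Ab_l$, where $b_l$ is the normalized projection of $e_l$ on $\mathcal V_{B'}$. Its relative entropy from the null with $i$ samples is
$$\mathcal D_i=iH(y|\xi)-H(y_1,\dots,y_i\,|\,X,\xi_1,\dots,\xi_i).$$

Replace $\xi$ by its cell in a finite partition, and the uniform prior by the Gaussian one. The quoted theorem applies. At $\alpha=aK$ its limit is zero, by Lemma A.2 and data processing.

These replacements can be coupled so that each binary label changes with arbitrarily small probability $\epsilon'$. For the partition this follows from martingale convergence, and for the prior from $|w|\to1$. The conditional entropies then change by at most the binary entropy of $\epsilon'$ per sample. Hence $\mathcal D_{\lfloor aKN\rfloor}=o(N)$.

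*Step 2: the posterior overlap vanishes.* The increments of $\mathcal D_i$ are nonnegative and nondecreasing, since conditioning reduces entropy. As $m/N\to\alpha<aK$, we get $\mathcal D_{m+2}-\mathcal D_m\to0$. By Pinsker's inequality, the posterior predictive density of two fresh samples tends to $1$ in $L^1$. By Jensen's inequality it is uniformly square integrable, so it also tends to $1$ in $L^2$.

Its second moment is $\mathbb E(1+\sum_{p\ge1}c_p\varrho^p)^2$. Here $\varrho$ is the overlap of two posterior samples, and $c_p\ge0$ are the Hermite weights of the channel. Every moment of $\varrho$ is nonnegative, so $c_p^2\,\mathbb E\varrho^{2p}\to0$. Thus $\varrho\to0$ in probability. (If all $c_p$ vanish, the posterior is the prior and this is immediate.)

Equivalently, the posterior mean of $ww^\top$ tends to zero in mean-square Frobenius norm. By Jensen's inequality, this remains true when $A|_{\mathcal U_{B'}}$ is not revealed. The vectors $b_l$, $l\in B$, form a basis of $\mathcal U_B$. So $R=A^\top A'\to0$ in probability when $A'$ is a posterior sample under $P_B$.

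*Step 3: tightness.* For any fixed $\kappa>0$, Step 2 gives, w.h.p.,
$$\bar L_B\le2\,\mathbb E_{A'}\Big[1\{\|A^\top A'\|\le\kappa\}\prod_\mu\ell_B(A'^\top x_\mu,u_\mu,y_\mu)\Big],$$
where $A'$ is now uniform. The function $\ell_B$ is the average of $\lambda_\emptyset$ over $z_{\mathcal V_B}$. So by (2) and Lemma 5.1, the right side has mean at most
$$2\,\mathbb E\exp\Big(\frac mK(\varepsilon+C_\varepsilon\kappa)\|R\|_F^2\Big).$$
For small $\varepsilon$ and $\kappa$ this is bounded, by (3). Markov's inequality concludes. ∎

## C A lower bound on the free entropy

Let a finite group act irreducibly and orthogonally on $\mathbb R^d$. Consider an invariant channel from $t\sim\mathcal N(0,I_d)$ to a label $Y$. Let $\ell(t,Y)$ be the joint density relative to the product of the marginals, and assume that $\ln\ell$ is bounded. Put $\Psi(q)=I(Y;\sqrt q\,t+\sqrt{1-q}\,G)$.

Plant a uniform isometry $A:\mathbb R^d\to\mathbb R^n$, take $m\sim\alpha n$ samples with $t=A^\top x$, and let $\bar L$ be the likelihood ratio.

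**Proposition C.1.** *Let $\psi$ be convex and continuous on $[0,1]$ and differentiable inside, with $\psi(0)=0$ and $\Delta=\max(\psi-\Lambda)>0$. If $\alpha\Psi\ge d(\psi-\varepsilon)$, then w.h.p. $n^{-1}\ln\bar L\ge d(\Delta-\varepsilon)-o(1)$.*

*Proof.* Add the side information $\sqrt{rn}\,A+G$. Let $\mathcal F_n(\alpha,r)$ be the relative entropy of all observations from the null, divided by $n$. Pass to a subsequence along which $\mathcal F_n$ converges locally uniformly to a Lipschitz function $\mathcal F$. Gaussian channel capacity gives $\mathcal F(0,r)\ge\frac d2(r-\ln(1+r))$.

By the I-MMSE formula, $\mathcal F_n$ is convex in $r$, with derivative $\frac12\mathbb E\|\hat A\|_F^2$, where $\hat A$ is the posterior mean. At an interior point of differentiability of $\mathcal F$ we thus have $\mathbb E\|\hat A\|_F^2\to dq$, with $q=2\partial_r\mathcal F/d$. We claim that
$$\partial_\alpha\mathcal F\ge\Psi(q).\tag{12}$$

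*Symmetrizing the overlap.* Let $\mu$ be the posterior. Let $\mathsf P_j$ project on the span of the columns of $j$ posterior samples, and put $S_j=A^\top\mathsf P_jA$. For an open set $O$, the variable $\ln\mu^{\otimes j}\{S_j\in O\}$ is either identically $-\infty$ or has variance $O(n)$. This follows from the Efron–Stein and Gaussian Poincaré inequalities given $A$, and from rotation invariance.

Call $O$ *visited* if the mean of this variable is $o(n)$. Pass to a subsequence along which the normalized means converge for all $j$ and all rational balls. Let $\mathcal K_j$ be the set of matrices all of whose neighbourhoods are visited. By a finite covering argument, a compact set meets $\mathcal K_j$ whenever all its neighbourhoods are visited. We obtain three facts.

1. The set $\mathcal K_j$ is invariant under the group.
2. It contains a matrix of trace at least $d(q-1/j)$. Indeed, if $\bar A$ is the average of the samples, then $\mathbb E\,{\rm Tr}\,S_j\ge\mathbb E[2\langle A,\bar A\rangle-\|\bar A\|_F^2]\ge\mathbb E\|\hat A\|_F^2-d/j$.
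3. Any $S\in\mathcal K_j$ and $S'\in\mathcal K_{j'}$ have a common upper bound in $\mathcal K_{j+j'}$, by pooling the samples.

In the closure of $\bigcup_j\mathcal K_j$, an element of maximal trace is therefore the greatest element. It is invariant, so it equals $\theta I$ with $\theta\ge q$. Hence, for $0<q'<q$, the set $\{S\succ q'I\}$ is visited for some $j$.

*Predicting new samples.* Draw $j$ posterior samples, and then a uniformly random contraction $U$ from $\mathbb R^d$ into their span. When $S_j\succ q'I$, the contraction $\sqrt{q'}\,\mathsf P_jAS_j^{-1}$ has overlap $\sqrt{q'}I$ with $A$. So $A^\top U$ lies in any fixed neighbourhood of $\sqrt{q'}I$ with conditional probability $e^{-o(n)}$, in the sense of the mean logarithm.

Let $\ell_{q'}$ be the density for the input observed with overlap $q'$. On $hn$ new samples, consider the statistic
$$\mathbb E_U\prod_\nu\ell_{q'}\big(U^\top x_\nu+(I-U^\top U)^{1/2}G_\nu,\,Y_\nu\big).$$
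It has null mean one, so its expected logarithm bounds the increase in relative entropy from below. Restrict to the neighbourhood above, apply Jensen's inequality, and shrink the neighbourhood. This gives $\mathcal F(\alpha+h,r)-\mathcal F(\alpha,r)\ge h\Psi(q')$, which proves (12).

*Integration.* Integrate (12) along almost every segment parallel to the one from $(0,r)$ to $(\alpha,0)$. By continuity,
$$\mathcal F(\alpha,0)\ge\frac d2\big(r-\ln(1+r)\big)+d\min_q\Big[\psi(q)-\varepsilon-\frac{rq}2\Big].$$
Let $q_*$ maximize $\psi-\Lambda$, and take $r=q_*/(1-q_*)=2\psi'(q_*)$. By convexity the minimum is attained at $q_*$, and the right side equals $d(\Delta-\varepsilon)$. Finally, $\ln\bar L$ has variance $O(n)$. ∎

To *soften* a label at level $T$, keep it with probability $1-1/T$ if $|u|\le T$, and in all other cases redraw it from $P(\,\cdot\,|u)$. This preserves $Q$. The density becomes $1+(1-1/T)1_{|u|\le T}(\lambda_\emptyset-1)$, whose logarithm is bounded.

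*Proof of Theorem 3.3.* Take $t=z_{\mathcal V}$ and $Y=(y,u)$. By Lemma A.1 and monotonicity, $\Psi(q)\to J(\gamma_0+g(q))-J(\gamma_0)$ uniformly as $K\to\infty$. Softening at a high level changes $\Psi$ uniformly little, because it rarely changes the binary label.

Apply Proposition C.1 with $\psi=\tilde\alpha[J(\gamma_0+g)-J(\gamma_0)]$. Here $\Delta>0$ because $\tilde\alpha>\tilde\alpha_{\rm spec}$. So the softened likelihood ratio is exponentially large w.h.p. under $P$, whereas its mean under $Q$ is one. ∎

## D The algorithm

Fix $\tilde\alpha_{\rm nuc}<a<\tilde\alpha$. Split the data into a main batch of size $anK$ and two equal auxiliary batches. The constants $T,\varepsilon,\kappa$ below do not depend on $K$.

Call a unit vector $\hat v$ *ideal* if $|\hat v-v|^2=\varepsilon/K$ and $\hat v\perp W\mathcal V$. For ideal $\hat v$, put $\hat u=\hat v^\top x$ and let $Y$ be $(y,\hat u)$, softened at level $T$ with $\hat u$ in place of $u$. Let $b_l$ be the normalized projection of $e_l$ on $\mathcal V$, and let $\ell$ be the density of $(b_1^\top z,Y)$ relative to the product of its marginals.

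The function $\ell$ does not depend on $n$. Its logarithm is bounded. It is also Lipschitz in its first argument, because each $z_l$ has positive variance given $(b_1^\top z,\hat u)$. Lemma 5.1 and data processing give $\|\ell-1\|_2^2\le2/K$. On the unit sphere of $\hat v^\perp$, define from the main batch
$$\mathcal L(w)=\prod_\nu\ell(w^\top x_\nu,Y_\nu),\qquad\mu(dw)\propto\min\{\mathcal L(w),e^{3an}\}\,dw.$$

**Algorithm.**

1. Normalize $\sum_\nu y_\nu x_\nu$, computed on the first auxiliary batch. Draw $e^{C_2n}$ uniform points $\hat v$ in the spherical cap of radius $C_3/\sqrt K$ around it.
2. For each $\hat v$, draw $\lceil e^{n/K!}\rceil$ points from $\mu$ by rejection sampling, stopping after $e^{(3a+1)n}$ trials.
3. For each $\hat v$ and each $K!$-tuple of its points, consider the predictors
$$x\mapsto\mathbb E_Gf\big(U^\top x+(I-U^\top U)^{1/2}G\big),$$
where $U$ is a contraction from $\mathbb R^K$ into the span of $\hat v$ and the tuple. Keep a $(1/K)$-net of this family in $L^2$. By compactness, its size does not depend on $n$.
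4. Output the predictor with the smallest error on the second auxiliary batch.

The running time and the number of predictors are at most $e^{Cn}$. By Hoeffding's inequality and a union bound, Step 4 loses only $O(K^{-1/2})$. It remains to show that one predictor is good. Suppose first that $\hat v$ is ideal.

**One unit carries enough information.** Let $V_l=\sqrt q\,b_l^\top z+\sqrt{1-q}\,G_l$ and $s(V_l)=\mathbb E[\sigma(b_l^\top z)|V_l]$. Then $\mathbb Es=0$ and $\mathbb Es^2=g(q)$.

As $K\to\infty$, the label becomes ${\rm sign}(\sqrt{\gamma_0}\,u+\Sigma)$ with $\Sigma\sim\mathcal N(0,g(1))$. In this limiting model put $\omega_T=1_{|u|\le T}\,\mathbb E[\Sigma|y,u]/g(1)$. By (1), $\mathbb E\omega_T^2\to2J'(\gamma_0)$ as $T\to\infty$.

Apply the Donsker–Varadhan inequality to $\Theta=\omega_T(Y)s(V_1)/\sqrt K$. Under the product of the marginals, $K\ln\mathbb Ee^\Theta\to\frac12g(q)\mathbb E\omega_T^2$. Under the joint law, exchangeability, (10) and the central limit theorem give
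$$K\,\mathbb E\Theta=\mathbb E\Big[\omega_T(Y)\,K^{-1/2}\sum_ls(V_l)\Big]\to(1-1/T)\,g(q)\,\mathbb E\omega_T^2.$$
Thus $\liminf_KK\,I(Y;V_1)\ge(\frac12-\frac1T)g(q)\mathbb E\omega_T^2$, uniformly in $q$ by monotonicity.

Restrict $w$ to the subsphere orthogonal to $v$, $\hat v$ and $W(\mathcal V\ominus b_1)$. There $\mathcal L$ is the exact likelihood of a single-index model with direction $Wb_1$. Since $a>\tilde\alpha_{\rm nuc}$, we can fix $T$ so that Proposition C.1, with $d=1$, makes its integral at least $e^{3c_0n}$ w.h.p. Here $c_0>0$ depends only on $a$.

The truncation is harmless. Indeed, $\ln\mathcal L(Wb_1)\le2an+o(n)$ w.h.p., and the same holds for a posterior sample by Bayes' rule. Moreover, $\ln\mathcal L$ is $O_K(n)$-Lipschitz w.h.p., and a uniform point of the full sphere lies within $o(1)$ of the subsphere. So the normalizing constant of $\mu$ is at least $e^{2c_0n}$ w.h.p.

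**The samples correlate with the teacher.** Let $v'$ be the normalized projection of $v$ on $\hat v^\perp$. Put $R_0=w^\top v'$ and $R=(W^\top w)_{\mathcal V}$. By (11) with $S=RR^\top/(1-R_0^2)$,
$$\big\|\mathbb E[f|w^\top x,u,\hat u]-\mathbb E[f|u]\big\|_2\le\sqrt{\frac2K}\,\frac{|R|^2}{1-R_0^2}.$$

Next,
$$\frac d{du}\mathbb E[f|u]=2\sqrt K\,\phi(0)\,p_K\,\frac{\varrho(u)}{\phi(u)}.$$
Here $p_K=O(K^{-1/2})$ is the probability that $K-1$ units tie, and $\varrho$ is the density of $u$ given such a tie and $z_1=0$. This density is log-concave with variance bounded below, so it is bounded uniformly in $K$. Therefore
$$\big\|1_{|\hat u|\le T}(\mathbb E[f|u]-\mathbb E[f|\hat u])\big\|_2\le C_T\sqrt{\varepsilon/K}.$$

Relative to labels drawn from $P(\,\cdot\,|\hat u)$, the softened samples have density
$$1+(1-1/T)\,1_{|\hat u|\le T}\,\frac{y(f-\mathbb E[f|\hat u])}{2P(y|\hat u)}.$$
On $|\hat u|\le T$ the denominator is bounded below uniformly in $K$, by Lemma A.1 and monotonicity in $u$. Cauchy–Schwarz and $\|\ell-1\|_2^2\le2/K$ now give
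$$\mathbb E\,\ell(w^\top x,Y)\le1+\frac{C_T}K\Big(\sqrt\varepsilon+\frac{|R|^2}{1-R_0^2}\Big).$$
Split according to whether $1-R_0^2\ge\kappa$, and use $|R|^2\le1-R_0^2$. For small $\varepsilon$ and $\kappa$ we obtain
$$\mathbb E\int_{|R|\le\kappa}\mathcal L\,dw\le e^{aC_T(\sqrt\varepsilon+\kappa)n}+e^{2aC_Tn}\kappa^{n/2-o(n)}\le e^{c_0n}.$$
Hence $\mu\{|R|>\kappa\}\to1$ in probability.

**All units are found.** Cover $\{\kappa\le|R|\le1\}$ by finitely many balls of small radius, depending on $K$. One ball $O$ has $\mathbb E\mu\{R\in O\}$ bounded below. For permutations $\pi$ of the units, the variables $\ln\mu\{R\in\pi O\}$ have the same law and variance $O(n)$. So all of them are $o(n)$ w.h.p. Step 2 therefore produces, for every $\pi$, a point $w_\pi$ with overlap $R_\pi\in\pi O$.

Let $\mathsf P$ project on their span, let $S$ be the compression of $W^\top\mathsf PW$ to $\mathcal V$, and put $d=K-1$ and $q=\kappa^2/2$. We have $S\succeq R_\pi R_\pi^\top$ for every $\pi$. By Schur's lemma, the average of $R_\pi R_\pi^\top$ dominates $(q/d)I$ if the balls are small enough. Averaging $R_\pi^\top S^{-1}R_\pi\le1$ gives ${\rm Tr}\,S^{-1}\le d/q$, so $d^{-1}{\rm Tr}\ln S\ge\ln q$.

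Jensen's inequality and the partial-trace identity of Appendix A then yield $\langle f_p,S^{\otimes p}f_p\rangle\ge q^p\|f_p\|^2$ for every $p$.

Let $\tilde z=z+(\hat u-u)\mathbf 1/\sqrt K$. The predictor $\mathbb E[f(\tilde z)|\hat u,\mathsf Px]$ belongs to the family in Step 3, and its second moment is at least $\sum_pq^p\,\mathbb E\|f_p\|^2$. By (10) and the central limit theorem, $f(\tilde z)=f(z)$ with probability $1-o_K(1)$. Lemma A.1 therefore bounds its generalization error by
$$\tfrac1\pi\arccos\big(\gamma_0+g(q)\big)+o_K(1).$$
This is below $\epsilon_{\rm plateau}$ by a constant independent of $K$.

**Removing the ideal position.** We have $\mathbb E[yx]=\mathbb E[yu]\,v$, with $\mathbb E[yu]\to2/\pi$. Orthogonally to the teacher, $\sum_\nu y_\nu x_\nu$ is exactly Gaussian. So the center in Step 1 is within $O(K^{-1/2})$ of $v$ w.h.p.

For suitable $C_2,C_3$, a volume comparison shows that some drawn point lies within $\sqrt{\varepsilon/K}$ of $v$. The first such point is uniform in that small cap. It is therefore w.h.p. ideal for an orthonormal teacher at distance $o(1)$ from $W$. Passing to this teacher changes $o(n)$ labels, and hence changes the density of $\mu$ by a factor $e^{o(n)}$. Step 2 still finds every $w_\pi$. This proves Theorem 3.2. ∎

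## E Gaussian weights

Write a Gaussian weight matrix as $\sqrt n\,W\Sigma^{1/2}$, where $W$ is uniform orthonormal, $\Sigma$ is independent of $W$, and $\|\Sigma-I\|=O_P(n^{-1/2})$. Its labels differ from those of $W$ on a set $\mathcal T$ determined by $(Z,u,\Sigma)$, and $|\mathcal T|\le n^{2/3}$ w.h.p. The log-likelihoods in Appendices C and D thus change by $o(n)$, and Steps 1 and 4 are asymptotically unaffected. This gives Theorems 3.2 and 3.3.

For Theorem 3.1, add the conditions $|\mathcal T|\le n^{2/3}$ and $\max_\mu|u_\mu|\le\ln n$ to $\mathcal E_n$. The argument of Section 5.4 applies to any sub-event defined by the same variables and $\Sigma$. Apply it separately for each value of $\mathcal T$, to the statistic $F$ with the labels in $\mathcal T$ flipped, multiplied by $1\{\max_\mu|u_\mu|\le\ln n\}$.

Given $u$, each label occurs on a unit ball of $\mathcal V$ at distance $O_K(1+|u|)$ from the origin. Hence $P(y|u)\ge e^{-C_K(1+u^2)}$, and the flips increase the $L^2(Q)$ norm by a factor at most $e^{O(n^{2/3}\ln^2n)}$. There are $e^{O(n^{2/3}\ln n)}$ possible sets $\mathcal T$, so the total factor is at most $e^{n^{3/4}}$ for large $n$. ∎
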